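# Fixed effects as instruments: identification and optimal estimation of a time-varying spatial lag coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a spatial autoregressive panel data model with fixed effects and a time-varying spatial lag coefficient, when the regressors supply no instruments and the spatial covariance of the errors is unknown in every period. A constant lag coefficient is then unidentified. We show that a non-constant one is identified by the fixed effects, under a necessary and sufficient rank condition. An explicit triangulation estimator is constructed and shown to attain the minimax rate, which is determined as a function of the two panel dimensions and the amount of time variation. When the variation is bounded away from zero, the lack of instruments costs nothing in rate. When it is small, the level of the coefficient is estimable at the same boundary at which its variation is detectable. Three periods suffice for uniformly consistent estimation, and two do not.

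## 1 Introduction

Spatial autoregressive (SAR) panel data models measure how the outcome of one unit responds to those of its neighbours, and recent versions let the coefficients change. Sun and Malikov (2018) made the spatial lag coefficient a function of covariates. Liang *et al.* (2022) let the regression coefficients depend on time. Time-varying lag coefficients were studied by Guo and Qu (2020), Xu and Yang (2020), Chang *et al.* (2024) and Cen *et al.* (2024). Tian, Wei and Wu (2024) considered the partially linear model

$$
y_{it}=\rho(\tau_t)\sum_{j\ne i}w_{ij}y_{jt}+\mathbf x_{v,it}^\top\boldsymbol\beta_v(\tau_t)+\mathbf x_{c,it}^\top\boldsymbol\beta_c+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad \tau_t=t/T. \tag{1}
$$

They remove the fixed effects by dummy variables and instrument the spatial lag by $(X,WX,W^2X)$, where $W=(w_{ij})$, following Kelejian and Prucha (1998).

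Their first stage gives the spatial lag a time-invariant individual effect. Under Model (1), however, that effect is $W(I-\rho(\tau_t)W)^{-1}\alpha$. It moves over time, in a direction that depends on the level of $\rho$. This suggests a question: *can the fixed effects replace the instruments altogether, and how much must $\rho$ vary for this to work?*

To isolate this source of information, we consider

$$
Y_t=\rho_tWY_t+\xi_t+\alpha+\varepsilon_t,\qquad \rho_t=\rho(\tau_t),\quad t=0,1,\dots,T. \tag{2}
$$

The $\xi_t$ are unknown vectors in a known subspace $\mathcal X$ with $W\mathcal X\subseteq\mathcal X$. For row-standardized $W$ and $\mathcal X=\mathrm{span}(\mathbf 1)$, they form an unrestricted time trend. The errors are independent over time, but their spatial covariance matrices are only assumed to be bounded in operator norm. Thus neither the usual instruments nor quadratic moments are available. Model (2) also covers Model (1) when the regressors are independent over time with means not depending on $i$, since their contribution can be absorbed in $\xi_t+\varepsilon_t$.

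For constant $\rho$, the mean of Model (2) does not identify $\rho$ (Martellosio 2022, Example 8). This is a form of the reflection problem of Manski (1993). The standard remedies are relevant covariates (Bramoullé *et al.* 2009) and covariance restrictions (Kuersteiner and Prucha 2020). Closest to our question, Arcidiacono *et al.* (2012) and Miraldo *et al.* (2021) identify peer effects through individual effects, but they need the network to change. Here $W$ is fixed. The general idea that instability in one part of a model can identify another appears in Rigobon (2003) and Magnusson and Mavroeidis (2014). We know of no earlier consistency result or lower bound for Model (2) in this generality.

Let $n=NT$. Suppose that $\rho$ has $s$ derivatives and that its standard deviation over time is at least $\delta$. We prove that the minimax root mean square error has order

$$
\psi_\lambda(\delta)=\min\Big\{1,\ \varphi+\frac1{\delta\sqrt n}+\Delta_\lambda(\delta)\Big\}, \tag{3}
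$$

where

$$
\varphi=\min\{n^{-s/(2s+1)},N^{-1/2}\},\qquad
\Delta_\lambda(\delta)=\begin{cases}n^{-1}\delta^{-2-1/(2s)},&\delta\ge\lambda T^{-s},\\ N^{-1}\delta^{-2},&\delta<\lambda T^{-s}.\end{cases}
$$

The upper and lower bounds differ only in constants, including the constant $\lambda$. They allow any $T\ge2$, and the lower bound holds for each admissible $W$ separately.

Section 2 constructs the estimator, and Section 3 states the identification and optimality results. Section 4 treats the test of a constant lag coefficient. Section 5 concludes.

## 2 The triangulation estimation

Let the columns of $U$ be an orthonormal basis of $\mathcal X^\perp$. Since $U^\top W=(U^\top WU)U^\top$, multiplication by $U^\top$ removes $\xi_t$. From now on $Y_t,W,\alpha,\varepsilon_t$ stand for $U^\top Y_t,U^\top WU,U^\top\alpha,U^\top\varepsilon_t$, so that

$$
Y_t=\rho_tWY_t+\alpha+\varepsilon_t. \tag{4}
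$$

Conversely, if $Y_t$ satisfies (4), then $UY_t$ satisfies (2) for a suitable $\xi_t$ and a suitable $\mathcal X$-component of the error. Impossibility results for (4) therefore apply to (2).

We write $|\cdot|$ for the Euclidean or Frobenius norm. For sequences of vectors indexed by $t=1,\dots,T$, put

$$
\bar x=\frac1T\sum_tx_t,\qquad \|x\|_T^2=\frac1T\sum_t|x_t|^2,\qquad \langle x,y\rangle=\frac1T\sum_tx_ty_t^\top .
$$

A $T\times T$ matrix acts on the time index. The exterior product is $x\wedge y=(x_iy_j-x_jy_i)_{i<j}$, and its norm is the area of the parallelogram spanned by $x$ and $y$.

### 2.1 Instrumental equations for the fixed effects

Let $R(r)=(I-rW)^{-1}$ and $m_t=EY_t=R(\rho_t)\alpha$. Then $m_t-\rho_tWm_t=\alpha$. Each period thus determines a line $\{m_t-rWm_t:r\in\mathbb R\}$, and all these lines pass through $\alpha$. Two non-parallel lines locate $\alpha$, and hence every $\rho_t$.

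We intersect the lines in a space of fixed dimension $J$. As in Holtz-Eakin *et al.* (1988), outcomes from another period serve as instruments. Define

$$
Q=(WY_0,\dots,W^JY_0),\qquad \hat a_t=\frac{Q^\top Y_t}N,\qquad \hat b_t=\frac{Q^\top WY_t}N,\qquad \theta=\frac{Q^\top\alpha}N .
$$

For $t\ge1$, the conditional means of $\hat b_t$ and $\hat a_t$ given $Y_0$ are

$$
b_t=b(\rho_t),\qquad a_t=\theta+\rho_tb_t,\qquad\text{where } b(r)=N^{-1}Q^\top WR(r)\alpha .
$$

Consequently

$$
(a_t-\theta)\wedge b_t=0. \tag{5}
$$

This equation is linear in $\theta$ and does not involve $\rho_t$.

The sample version of (5) has a bias of order $1/N$, which matters in long panels. We therefore pair $\hat b_t$ with $\hat a_{t^+}$. If $N\ge T$, set $t^+=t$. If $N<T$, set $t^+=t+1$ for $t<T$, and $T^+=T-1$.

### 2.2 Estimation of the spatial lag coefficient

For $0\le h\le1/2$, let $H=\lfloor Th\rfloor$. If $H\le s$, set $S_h=I_T$. Otherwise, let $(S_hx)_t$ be the value at $t$ of the least squares polynomial of degree $s-1$ fitted to

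$$
\{x_u:\ 1\le u\le T,\ 2\le|u-t|\le H\}.
$$

Omitting the central observations is the jackknife device of Angrist *et al.* (1999). Define

$$
A_h=(I_T-T^{-1}\mathbf 1\mathbf 1^\top)S_h,\qquad \hat\Gamma_h=\langle\hat b,A_h\hat b\rangle,\qquad\hat\gamma_h=\operatorname{tr}\hat\Gamma_h .
$$

**Step 1.** Let $h_0=\min[1/2,\max\{(s+1)/T,\ n^{-2/(4s+1)}\}]$. For a constant $c_0>0$, let $\hat h$ be the largest $h\in\{1/2,1/4,\dots\}$ with $h^{2s}\le c_0\hat\gamma_{h_0}$. Set $\hat h=0$ if $\hat\gamma_{h_0}\le0$.

**Step 2.** Put $\omega_{t0}=1$ and $(\omega_{t1},\dots,\omega_{tJ})^\top=(A_{\hat h}\hat b)_t/\hat\gamma_{\hat h}$. Solve the linear least squares problem

$$
\hat\theta=\arg\min_{x\in\mathbb R^J}\sum_{l=0}^J\Big|\frac1T\sum_{t=1}^T\omega_{tl}\,(\hat a_{t^+}-x)\wedge\hat b_t\Big|^2. \tag{6}
$$

**Step 3.** With $h_1=n^{-1/(2s+1)}/2$, set

$$
\hat\rho_t=\arg\min_{|r|\le1}\big|(S_{h_1}\hat a)_t-\hat\theta-r(S_{h_1}\hat b)_t\big| .
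$$

An undefined or non-unique minimizer is replaced by zero.

## 3 Asymptotic properties

Fix $K\ge1$, $\kappa\in(0,1)$ and an integer $s\ge1$. Positive constants $c,C$ depend only on $(K,\kappa,s)$. Constants with a subscript $\eta$ may also depend on $\eta$. The conditions on Model (4) are as follows.

**Assumption 1.** $W$ is nonstochastic, and $\|W^j\|_{\rm op}\le K$ for all $j\ge0$.

**Assumption 2.** The vectors $\varepsilon_0,\dots,\varepsilon_T$ are independent with mean zero, and $E(x^\top\varepsilon_t)^4\le K^4|x|^4$ for all $x$ and $t$.

**Assumption 3.** $|\alpha|\le K\sqrt N$, and the smallest singular value of $(W\alpha,W^2\alpha)$ is at least $\sqrt N/K$.

**Assumption 4.** $\rho^{(s-1)}$ is absolutely continuous on $[0,1]$, $\sup|\rho|\le\kappa$, and $\|\rho^{(s)}\|_{L^2}\le K$.

Lemma 4 in the Appendix verifies Assumptions 1 and 3 for typical fixed effects on bounded-degree graphs, including the Rook and Queen lattices.

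Write $v=\|\rho-\bar\rho\|_T$ for the amount of time variation. For a given $W$, let $\mathcal P(\delta)$ be the set of models satisfying Assumptions 1–4 with $v\ge\delta$. We put $\psi_\lambda(0)=1$.

**Theorem 3.1.** *Suppose that Assumption 1 holds, that $|\rho_t|<1$, and that the errors are only required to have mean zero. Then $(\rho_0,\dots,\rho_T)$ is identified if and only if its entries are not all equal and $W\alpha,W^2\alpha$ are linearly independent.*

**Theorem 3.2.** *There are $J$, $c_0$ and $\lambda_1\ge1$, depending only on $(K,\kappa,s)$, with the following property. For every $\eta>0$, all $N\ge N_\eta$, all $T\ge2$ and every model satisfying Assumptions 1–4,*

$$
P\{\|\hat\rho-\rho\|_T\le C_\eta\,\psi_{\lambda_1}(v)\}\ge1-\eta .
$$

The estimator does not use $v$. Since $\psi_{\lambda_1}$ is nonincreasing, it attains the rate $\psi_{\lambda_1}(\delta)$ on all the classes $\mathcal P(\delta)$ at once.

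**Theorem 3.3.** *Let $W$ satisfy Assumption 1, and suppose that some vector satisfies Assumption 3 with $K/2$ in place of $K$. There are $\lambda_0,\delta_0,c\in(0,1)$, depending only on $(K,\kappa,s)$, such that for all $T\ge2$ and $0<\delta\le\delta_0$,*

$$
\inf_{\tilde\rho}\ \sup_{\mathcal P(\delta)}P\{\|\tilde\rho-\rho\|_T\ge c\,\psi_{\lambda_0}(\delta)\}\ge\frac18 .
$$

*The infimum is over all estimators. The bound remains true if the errors are required to be Gaussian.*

For fixed $\delta$, the rate is $\varphi$, and the proof shows that this could not be improved even if $\alpha$ were known. For $s=2$ and $N\le T^4$, it equals $(NT)^{-2/5}$. This is the rate implied, at the best bandwidth, by Theorem 3.2 of Tian, Wei and Wu (2024) for estimation with instruments. For fixed $T$, it is $N^{-1/2}$.

To describe small variation, define

$$
\delta_*=\begin{cases}(NT)^{-2s/(4s+1)},&N\le T^{2s-1/2},\\ T^{-s},&T^{2s-1/2}<N<T^{2s},\\ N^{-1/2},&N\ge T^{2s}.\end{cases} \tag{7}
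$$

**Corollary 3.1.** *Let $W$ be as in Theorem 3.3, and let $N\to\infty$ with arbitrary $T\ge2$. If $\delta/\delta_*\to\infty$, then $\hat\rho$ is uniformly consistent on $\mathcal P(\delta)$. If $\delta\le\lambda_0\delta_*/2$, no estimator is.*

The jump in (3) is a feature of the problem. When $T^{2s-1/2}\ll N\le T^{2s}$, consistency is impossible at $\delta=\lambda_0T^{-s}/2$ but holds at $\delta=\lambda_1T^{-s}$. Below this scale, a smooth curve can take independent values at the observation times, and its variation can be mistaken for spatial correlation of the errors.

Theorem 3.2 needs three periods, whereas two suffice for identification. The next result shows that the third is indispensable.

**Theorem 3.4.** *In Model (2), let $W$ be the row-standardized adjacency matrix of an undirected simple graph with degrees between $1$ and a fixed $D$. Let $\mathcal X=\mathrm{span}(\mathbf 1)$, and let $K$ be large enough in terms of $(D,\kappa)$. Suppose that only $Y_0,Y_1$ are observed, and fix $r\ne r'$ in $[-\kappa,\kappa]$. Under Assumptions 1–3, every test of $(\rho_0,\rho_1)=(r,r')$ against $(\rho_0,\rho_1)=(r',r)$ has maximal error probabilities whose sum is at least $1-o(1)$ as $N\to\infty$.*

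With two periods, one therefore cannot uniformly tell whether the spillover rose or fell. All proofs are in the Appendix.

## 4 Test for a time-varying spatial lag coefficient

Since identification requires variation, it is natural to test

$$
H_0:\ \rho(\cdot)\text{ is constant}\qquad\text{against}\qquad H_1:\ v\ge\delta, \tag{8}
$$

with Assumptions 1–4 maintained under both hypotheses. Put $h_*=0$ if $N\ge T^{2s}$, and $h_*=h_0$ otherwise.

**Theorem 4.1.** *(i) For every $\eta>0$ there are $M_\eta,M'_\eta,N_\eta$ such that the test rejecting when $\hat\gamma_{h_*}>M_\eta\delta_*^2$ has both error probabilities at most $\eta$, whenever $N\ge N_\eta$, $T\ge2$ and $\delta\ge M'_\eta\delta_*$.*

*(ii) Let $W$ be as in Theorem 3.3. If $0<\delta\le c\delta_*$ for a sufficiently small $c$, the maximal error probabilities of any test of (8) sum to at least $1/2$.*

Thus detecting the variation of $\rho$ and estimating its level have the same boundary. The first line of (7) is the signal detection rate of Ingster (1993). Its role in estimation parallels the many weak instruments threshold of Chao and Swanson (2005) and Mikusheva and Sun (2022), with about $\delta^{-1/s}$ functions of time acting as instruments.

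## 5 Conclusion

When the spatial lag coefficient varies over time, the fixed effects identify it without relevant regressors and without a model for spatial error correlation. We have given the exact identification condition, the minimax rate, an estimator that adapts to the amount of variation, and the minimal number of periods.

The results rely on serially independent errors and on individual effects that are constant over time. They concern rates, and the tuning constants and critical values depend on $(K,\kappa,s)$. Their finite-sample calibration and the construction of confidence bands are not treated here.

## Appendix. Proof of the main results

Put $d_t=b_t-\bar b$ and $\Gamma_h=\langle b,A_hb\rangle$. In particular, $\Gamma_0=\langle d,d\rangle$. Note that $v\le1$, and that $R(r)$ and its inverse have operator norm at most $C$ for $|r|\le\kappa$. We shall use the identities

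$$
WR(r)\alpha=R(r)R(r')(W\alpha-r'W^2\alpha),\qquad WR(r')\alpha=R(r)R(r')(W\alpha-rW^2\alpha). \tag{A.1}
$$

**Lemma 1.** *Under Assumptions 1–4, there is $J=J(K,\kappa,s)$ such that, for $N\ge N_\eta$, the following hold on an event $\mathcal E$ that is determined by $Y_0$ and has probability at least $1-\eta/4$.*

*(i) $|Q|\le C_\eta\sqrt N$. For $|r|\le\kappa$ and $0\le j\le s$, we have $|b^{(j)}(r)|\le C$ and $|b(r)|\ge c$.*

*(ii) $cv\le\|d\|_T\le Cv$.*

*(iii) If $v>0$, the columns $g_0,\dots,g_J$ of $G=(\bar b,\ \Gamma_0/\operatorname{tr}\Gamma_0)$ satisfy $\sum_l|x\wedge g_l|^2\ge c|x|^2$ for all $x\in\mathbb R^J$.*

**Proof.** Let $\kappa_1=(1+\kappa)/2$. For $|r|,|r'|\le\kappa$ and a unit vector $x\in\mathbb R^2$, put

$$
w=R(r)R(r')(x_1W\alpha+x_2W^2\alpha).
$$

Assumption 3 gives $cN\le|w|^2\le CN$. Substituting $\alpha=(I-\rho_0W)m_0$ and expanding the resolvents gives $w=\sum_{j\ge1}\beta_jW^jm_0$ with $|\beta_j|\le C\kappa_1^j$. Hence

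$$
cN\le|w|^2=\sum_{j\ge1}\beta_j(W^jm_0)^\top w\le C|(EQ)^\top w|+CN\kappa_1^J,
$$

with constants not depending on $J$. Fix $J$ so large that this implies $|(EQ)^\top w|\ge cN$.

Let $Z=N^{-1}\sum_{j\ge0}\kappa_1^j|(Q-EQ)^\top W^j\alpha|$. Assumption 2 gives $EZ\le CN^{-1/2}$ and $E|Q|^2\le CN$. The vector $w$, and $WR(r)\alpha$ with its first $s$ derivatives, are series in $W^j\alpha$ with coefficients bounded by $C\kappa_1^j$. So replacing $EQ$ by $Q$ changes $N^{-1}Q^\top w$ and $b^{(j)}(r)$ by at most $CZ$, uniformly in $r,r',x$.

Let $\mathcal E$ be the event that $Z$ is below a sufficiently small constant and $|Q|\le C_\eta\sqrt N$. It has the stated probability by Markov's inequality. On $\mathcal E$, the derivatives of $b$ are bounded, and both singular values of

$$
F=N^{-1}Q^\top R(r)R(r')(W\alpha,W^2\alpha)
$$

lie in $[c,C]$. By (A.1), $b(r)=F(1,-r')^\top$ and $b(r')=F(1,-r)^\top$. Therefore

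$$
|b(r)|\ge c,\qquad c|r-r'|\le|b(r)-b(r')|\le C|r-r'|,\qquad|b(r)\wedge b(r')|\ge c|r-r'|. \tag{A.2}
$$

This proves (i). Averaging the squared middle inequalities over pairs of periods proves (ii).

For (iii), take a unit vector $x\in\mathbb R^J$, and let $\Pi$ be the projection onto $x^\perp$. We have

$$
|y\wedge y'|\le|\Pi y||y'|+|y||\Pi y'|,\qquad b_t\wedge b_u=\bar b\wedge(d_u-d_t)+d_t\wedge d_u .
$$

Taking root mean squares over $(t,u)$ and using (A.2) gives

$$
cv\le C\big(v|\Pi\bar b|+\|\Pi d\|_T\big).
$$

Now $\|\Pi d\|_T^2=\operatorname{tr}(\Pi\Gamma_0)\le\sqrt J|\Pi\Gamma_0|$ and $\operatorname{tr}\Gamma_0\le Cv^2$. It follows that $|\Pi G|\ge c$. Finally, $|\Pi G|^2=\sum_l|x\wedge g_l|^2$. ∎

Define $\nu_h=1/N$ if $S_h=I_T$, and $\nu_h=1/(n\sqrt h)$ otherwise. In both cases $\nu_h\le1/N$.

**Lemma 2.** *We have $A_h\mathbf 1=A_h^\top\mathbf 1=0$, $\|A_h\|_{\rm op}\le C$, and*

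$$
|A_h|+\sum_{|t-u|\le1}|(A_h)_{tu}|\le Cn\nu_h .
$$

*If $S_h\ne I_T$, then $|S_h|^2\le C/h$. If $x_t=x(\tau_t)$ with $x^{(s-1)}$ absolutely continuous, then $\|S_hx-x\|_T\le Ch^s\|x^{(s)}\|_{L^2}$.*

**Proof.** The case $S_h=I_T$ is immediate. Otherwise $s+1\le H\le T/2$, and each fitting window contains either $t+2,\dots,t+H$ or $t-H,\dots,t-2$.

Let $p(y)=(1,y,\dots,y^{s-1})^\top$. For either sign, the matrix $H^{-1}\sum_{j=2}^Hp(\pm j/H)p(\pm j/H)^\top$ is positive definite for every $H\ge s+1$ and has a positive definite limit. Its smallest eigenvalue is therefore at least $c$, so $|(S_h)_{tu}|\le C/H$.

Hence $S_h$ has bounded absolute row and column sums, and $|A_h|^2\le|S_h|^2\le C/h$. For $|t-u|\le1$ we have $(S_h)_{tu}=0$, so $|(A_h)_{tu}|\le C/T$. Together with $S_h\mathbf 1=\mathbf 1$, this gives the matrix claims.

Since $S_h$ reproduces polynomials of degree below $s$, Taylor's formula and the Cauchy–Schwarz inequality yield

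$$
|(S_hx-x)_t|^2\le Ch^{2s-1}\int_{|\tau-\tau_t|\le h}|x^{(s)}(\tau)|^2d\tau .
$$

Each $\tau$ lies in at most $3Th$ of these intervals. Averaging over $t$ finishes the proof. ∎

Assumption 4 bounds $\sup|\rho^{(j)}|$ for $j<s$, by the Sobolev interpolation inequality. By the chain rule, on $\mathcal E$ the $s$th derivatives of $b(\rho(\tau))$ and $\theta+\rho(\tau)b(\rho(\tau))$ are bounded in $L^2$. Also $\Gamma_h=\langle d,A_hd\rangle$ and $\Gamma_h-\Gamma_0=\langle d,S_hb-b\rangle$. Lemmas 1 and 2 thus give, on $\mathcal E$,

$$
\|S_ha-a\|_T+\|S_hb-b\|_T\le Ch^s,\qquad|\Gamma_h|\le Cv^2,\qquad|\Gamma_h-\Gamma_0|\le Cvh^s. \tag{A.3}
$$

**Lemma 3.** *Let $z_t=(\hat a_{t^+}-\theta)\wedge\hat b_t$ and $e_t=\hat b_t-b_t$. Let $E_0$ denote expectation given $Y_0$. Under Assumptions 1–4, on $\mathcal E$ and for nonrandom $h$,*

$$
E_0|\bar e|+E_0|\bar z|\le\frac{C_\eta}{\sqrt n},\qquad
E_0|\hat\Gamma_h-\Gamma_h|+E_0|\langle z,A_h\hat b\rangle|\le C_\eta\Big(\frac v{\sqrt n}+\nu_h\Big).
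$$

**Proof.** We condition on $Y_0$ and write $A=A_h$ and $e'_t=\hat a_t-a_t$. The vectors $e_t,e'_t$ are centred functions of $\varepsilon_t$ with $L^4$ norms at most $C_\eta N^{-1/2}$.

Call a sequence $x_t$ of bounded dimension *local* if each $x_t$ is centred, depends only on the $\varepsilon_u$ with $|u-t|\le1$, and has $L^4$ norm at most $C_\eta N^{-1/2}$. We claim that, for local $x$ and nonrandom $y$,

$$
E_0|\langle x,y\rangle|\le C_\eta\|y\|_T/\sqrt n,\qquad E_0|\langle x,Ae\rangle|\le C_\eta\nu_h. \tag{A.4}
$$

It suffices to treat scalar coordinates. The first bound holds because $x_t$ and $x_{t'}$ are independent for $|t-t'|>2$.

For the second, split $T^{-1}\sum_{t,u}A_{tu}x_te_u$ according to whether $|t-u|\le1$. By Lemma 2, the terms with $|t-u|\le1$ have total $L^1$ norm at most $C_\eta\nu_h$. For two of the remaining pairs, $E_0(x_te_ux_{t'}e_{u'})$ vanishes except in the following cases:

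- $u=u'$ and $|t-t'|\le2$;
- $|u-t'|\le1$ and $|u'-t|\le1$.

Each pair is thus linked to at most 14 pairs, and each nonzero expectation is at most $C_\eta N^{-2}$ in absolute value. The remaining sum therefore has second moment at most $C_\eta|A|^2/n^2\le C_\eta\nu_h^2$. This proves (A.4).

Next write

$$
z_t=(\rho_{t^+}b_{t^+}+e'_{t^+})\wedge(b_t+e_t)=p_t+x_t,
$$

with $p_t$ chosen as follows.

- If $N\ge T$, take $p_t=e'_t\wedge e_t$. Then $E_0\|p\|_T^2\le C_\eta N^{-2}\le C_\eta/n$.
- If $N<T$, take $p_t=\rho_{t^+}b_{t^+}\wedge b_t$. Then $|p_t|\le C|\rho_{t^+}-\rho_t|$, so $\|p\|_T^2\le CT^{-2}\|\rho'\|_{L^2}^2\le C/n$.

In both cases $x$ is local. In the second case this uses the independence of $e'_{t^+}$ and $e_t$. The first assertion now follows from (A.4) with $y_t=1$.

For the second assertion, use

$$
\begin{aligned}
\hat\Gamma_h-\Gamma_h&=\langle e,Ad\rangle+\langle A^\top d,e\rangle+\langle e,Ae\rangle,\\
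\langle z,A\hat b\rangle&=\langle x,Ad\rangle+\langle x,Ae\rangle+\langle p,A\hat b\rangle .
\end{aligned}
$$

All terms but the last are covered by (A.4). The last is bounded by the Cauchy–Schwarz inequality, because $E_0\|A\hat b\|_T^2\le C_\eta(v^2+|A|^2/n)$. ∎

**Lemma 4.** *Let $W$ and $\mathcal X$ be as in Theorem 3.4. Let the $\alpha_i$ be independent with a common mean, variances bounded away from zero and bounded fourth moments. For $K$ large enough in terms of $D$ and these bounds, the transformed model satisfies Assumption 1, and satisfies Assumption 3 with probability tending to one.*

**Proof.** Here $W$ is the untransformed matrix. It is similar, through the square root of the degree matrix, to a symmetric contraction. So $(U^\top WU)^j=U^\top W^jU$ has operator norm at most $\sqrt D$.

We have $W_{ii}=0$, $(W^2)_{ii}\ge1/D$, $|W|^2\ge N/D$ and $|W^2|^2\le N$. Hence

$$
|x_1W+x_2W^2|\ge\sqrt N\max\{|x_2|/D,\ |x_1|/\sqrt D-|x_2|\}.
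$$

Multiplication by $U^\top$ lowers the squared norm by $O(|x|^2)$. The expected Gram matrix of $(U^\top W\alpha,U^\top W^2\alpha)$ therefore has smallest eigenvalue of order $N$. The entries of this Gram matrix, and $|U^\top\alpha|^2$, are quadratic forms in the centred $\alpha_i$ with bounded operator norms, so their variances are $O(N)$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.1.** Another parameter $(\tilde\rho,\tilde\alpha)$ is compatible with the same law if and only if $(I-\tilde\rho_tW)Y_t-\tilde\alpha$ has mean zero for all $t$, that is,

$$
\tilde\alpha-\alpha=(\rho_t-\tilde\rho_t)Wm_t\quad\text{for all }t. \tag{A.5}
$$

By (A.1), $Wm_t$ and $Wm_u$ are linearly independent exactly when $\rho_t\ne\rho_u$ and $W\alpha,W^2\alpha$ are linearly independent.

If such a pair exists, (A.5) forces $\tilde\alpha=\alpha$. Since $Wm_t=R(\rho_t)W\alpha\ne0$ for all $t$, it also forces $\tilde\rho=\rho$.

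Suppose that no such pair exists. If $W\alpha=0$, every $\tilde\rho$ solves (A.5) with $\tilde\alpha=\alpha$. Otherwise $Wm_t=\ell_tw$ for one vector $w$ and nonzero scalars $\ell_t$. Then $\tilde\alpha=\alpha+\epsilon w$ and $\tilde\rho_t=\rho_t-\epsilon/\ell_t$ solve (A.5) for every small $\epsilon$. ∎

**Proof of Theorem 3.2.** Put $\epsilon=(v\sqrt n)^{-1}+\Delta_{\lambda_1}(v)$. Since $\|\hat\rho-\rho\|_T\le2$, we may assume that $v>0$ and that $\epsilon$ is below a small constant depending on $\eta$. We condition on $Y_0$ and work on $\mathcal E$.

Let $\hat g_0,\dots,\hat g_J$ be the columns of $(\bar b+\bar e,\ \hat\Gamma_h/\hat\gamma_h)$. By Lemma 1(ii) and (iii), there are $c_1,c_2$ such that $|\bar e|\le c_1$ and $|\hat\Gamma_h-\Gamma_0|\le2c_1v^2$ imply

$$
\hat\gamma_h\ge c_2v^2,\qquad\sum_l|x\wedge\hat g_l|^2\ge c_2|x|^2\quad\text{for all }x. \tag{A.6}
$$

The first inequality needs only the condition on $\hat\Gamma_h$. By (A.3), there is $c_3$ such that $h^s\le c_3v$ implies $|\Gamma_h-\Gamma_0|\le c_1v^2$.

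*The pilot.* Call $v\ge\lambda_1T^{-s}$ Case I, and its complement Case II. In Case II, $\nu_h\le1/N\le\epsilon v^2$ for every $h$.

In Case I, the inequality $\Delta_{\lambda_1}(v)\le\epsilon$ gives $n^{-2s/(4s+1)}\le\epsilon^{2/5}v$. We also have $\{(s+1)/T\}^s\le(s+1)^sv/\lambda_1$. For large $\lambda_1$ and small $\epsilon$, the truncation at $1/2$ in $h_0$ is therefore inactive, and

$$
h_0^s\le c_3v,\qquad\nu_{h_0}\le n^{-4s/(4s+1)}\le\epsilon^{4/5}v^2 .
$$

In either case, Lemma 3 and Markov's inequality give $|\hat\Gamma_{h_0}-\Gamma_{h_0}|\le c_1v^2$ with probability at least $1-\eta/4$. On this event $\hat\gamma_{h_0}\le C_1v^2$, and in Case I also $\hat\gamma_{h_0}\ge c_2v^2$.

*The selected bandwidth.* Choose $c_0=c_3^2/C_1$, so that $\hat h^s\le c_3v$ on the same event.

In Case I we also have $\hat h\ge c_4v^{1/s}$. None of $c_1,\dots,c_4,C_1$ depends on $\lambda_1$ or $\eta$. We may thus enlarge $\lambda_1$ so that $c_4\lambda_1^{1/s}\ge s+1$. Then $S_{\hat h}\ne I_T$ and $\nu_{\hat h}\le Cn^{-1}v^{-1/(2s)}$.

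In Case II, either $S_{\hat h}=I_T$, which is equivalent to using $h=0$, or $(s+1)/T\le\hat h\le(c_3\lambda_1)^{1/s}/T$.

Since $\hat h$ is dyadic, in both cases the procedure uses one of at most $C$ nonrandom bandwidths. Each of them satisfies $h^s\le c_3v$ and $\nu_h\le C\epsilon v^2$.

*The intersection point.* By Lemma 3 and a union bound, with probability at least $1-\eta/4$ all these bandwidths satisfy

$$
|\bar e|+|\bar z|+v^{-2}\big(|\hat\Gamma_h-\Gamma_h|+|\langle z,A_h\hat b\rangle|\big)\le C_\eta\epsilon .
$$

For small $\epsilon$, (A.6) then holds at $\hat h$. The criterion in (6) equals

$$
\sum_l\Big|T^{-1}\sum_t\omega_{tl}z_t-(x-\theta)\wedge\hat g_l\Big|^2 .
$$

The fitted vector of a least squares problem is no longer than its response vector. Hence

$$
|\hat\theta-\theta|\le C\big(|\bar z|+v^{-2}|\langle z,A_{\hat h}\hat b\rangle|\big)\le C_\eta\epsilon .
$$

*The curve.* Consider $E_0(\|S_{h_1}\hat a-a\|_T^2+\|S_{h_1}\hat b-b\|_T^2)$. If $S_{h_1}\ne I_T$, Lemma 2 and (A.3) bound it by $C_\eta\{h_1^{2s}+(nh_1)^{-1}\}\le C_\eta(nh_1)^{-1}$, and here $(nh_1)^{-1}\le1/N$. If $S_{h_1}=I_T$, it is at most $C_\eta/N$, and here $1/N\le C(nh_1)^{-1}$. In both cases it is at most $C_\eta\varphi^2$.

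Since $a_t-\theta=\rho_tb_t$, comparing the criterion of Step 3 at $\hat\rho_t$ and at $\rho_t$ gives

$$
|\hat\rho_t-\rho_t||b_t|\le2\big\{|(S_{h_1}\hat a-a)_t|+|(S_{h_1}\hat b-b)_t|+|\hat\theta-\theta|\big\}.
$$

As $|b_t|\ge c$, a last application of Markov's inequality at level $\eta/4$ gives $\|\hat\rho-\rho\|_T\le C_\eta(\varphi+\epsilon)$. ∎

**Proof of Theorem 3.3.** We use three standard facts (Tsybakov 2009, Chapter 2).

- The two error probabilities of a test sum to at least $1-\mathrm{TV}$, where TV is the total variation distance.
- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence.
- If neighbouring vertices of $\{-1,1\}^k$ index laws with $\mathrm{TV}\le1/2$, every estimator of the vertex has maximal expected Hamming loss at least $k/4$ (Assouad's lemma).

Let $\mu$ be the vector in the statement, and put $V(r)=WR(r)$. Choose $r_0\le\kappa/2$ so small that $(I-rW)\mu$ satisfies Assumption 3 for $0\le r\le r_0$. For such $r$ and a function $f$, take

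$$
\rho=r+f,\qquad\alpha=(I-rW)\mu,\qquad Y_t\sim\mathcal N(m_t,\Lambda_t)\ \text{ independently}.
$$

With $\sigma=1/4$, Assumption 2 holds whenever $\Lambda_t\preceq2\sigma^2I$. We take $\Lambda_t=\sigma^2I$ unless stated otherwise. With $f_t=f(\tau_t)$, the resolvent identity gives

$$
m_t=\mu+f_tV(r+f_t)\mu=\mu+f_tV(r)\mu+f_t^2V(r+f_t)V(r)\mu. \tag{A.7}
$$

The discrete sine functions

$$
\phi_j(\tau)=\sqrt{\frac{4T}{2T+1}}\,\sin\frac{(2j-1)\pi T\tau}{2T+1},\qquad j=1,\dots,T,
$$

are orthonormal for $\|\cdot\|_T$ and vanish at zero. Their derivatives of any given order are orthogonal in $L^2[0,1+1/(2T)]$. Thus $f=\sum_{j\le k}x_j\phi_j$ satisfies

$$
\sup|f|+\|f^{(s)}\|_{L^2}\le Ck^s|x|. \tag{A.8}
$$

It suffices to establish the three terms of (3) separately, each truncated at one.

*(a) The term $\varphi$.* Let $k=\min\{T,\lfloor n^{1/(2s+1)}\rfloor\}$, $r=0$, and

$$
f(\tau)=r_0\tau+cn^{-1/2}\sum_{j\le k}\zeta_j\phi_j(\tau),\qquad\zeta\in\{-1,1\}^k .
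$$

For small $c$, (A.8) gives Assumption 4. The standard deviation of $\tau_1,\dots,\tau_T$ is at least $1/4$, so $v\ge r_0/8$. We take $\delta_0\le r_0/8$.

Neighbouring vertices have $\mathrm{KL}\le Cc^2$, so Assouad's lemma applies. Estimate $\zeta_j$ by the sign of the $j$th coefficient of $\tilde\rho-r_0\tau$. At some vertex, at least $k/8$ signs are wrong with probability at least $1/8$. On that event the loss is at least a constant times $\sqrt{k/n}$, which has order $\varphi$.

*(b) The term $(\delta\sqrt n)^{-1}$.* Take $f(\tau)=4\delta\tau$, and compare the levels $0$ and $r$. Both models lie in $\mathcal P(\delta)$. By the first equality in (A.7), their means differ by at most $C\delta r\sqrt N$ in each period, so $\mathrm{KL}\le Cn\delta^2r^2$. With $r=c\min\{1,(\delta\sqrt n)^{-1}\}$ we obtain $\mathrm{TV}\le1/2$. Under one of the two models, the loss is then at least $r/2$ with probability at least $1/4$.

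*(c) The term $\Delta=\Delta_{\lambda_0}(\delta)$.* Let $M$ be a large constant, chosen below. If $\Delta\le M/(\delta\sqrt n)$, part (b) suffices. Otherwise,

$$
\sqrt n\,\delta^2\le1/M\qquad\text{and hence}\qquad\Delta\ge M^2\delta. \tag{A.9}
$$

Indeed, on the first branch of $\Delta$ we have $\sqrt n\,\delta^{1+1/(2s)}<1/M$. On the second, we have $\sqrt n\,\delta<T/M$ and $\delta T\le1$.

Put $u_r=V(r)\mu/|V(r)\mu|$. Then $c\sqrt N\le|V(r)\mu|\le C\sqrt N$ and $|u_r-u_0|\le Cr$. Let $k=\min\{T,\lfloor(\lambda_0/\delta)^{1/s}\rfloor\}$, which is at least $2$ once $\delta_0\le2^{-s}\lambda_0$. At level $r$, draw

$$
f=\frac{B\delta\sqrt N}{\sqrt k\,|V(r)\mu|}\sum_{j\le k}\zeta_j\phi_j,\qquad\zeta\sim\mathcal N(0,I_k).
$$

Centring removes only one direction, so $v^2$ stochastically dominates $cB^2\delta^2\chi^2_{k-1}/k$. The Chernoff bound gives $P(\chi^2_{k-1}\le xk)\le\sqrt{2ex}$ for small $x$ and all $k\ge2$. We can therefore fix $B$ so that the event

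$$
\mathcal G=\{v\ge\delta,\ |\zeta|^2\le20k\}
$$

has probability at least $0.9$. On $\mathcal G$ we have $\|f\|_T\le C\delta$, and (A.8) gives $\sup|f|+\|f^{(s)}\|_{L^2}\le C\lambda_0$. Fix $\lambda_0$ so small that all these models lie in $\mathcal P(\delta)$.

Let $P_r$ be the law of the data under the prior conditioned on $\mathcal G$. Let $L_r$ be the law under the unconditioned prior, with $m_t$ replaced by $\mu+f_tV(r)\mu$. Each $f_t$ is Gaussian with variance at most $C\delta^2$. So, whenever $\Lambda_t\succeq\sigma^2I/2$, (A.7) gives

$$
\mathrm{TV}(P_r,L_r)\le0.1+C\sqrt n\,E\|f^2\|_T\le0.1+C\sqrt n\,\delta^2. \tag{A.10}
$$

By (A.9), this is at most $0.15$ for large $M$.

Keep $\Lambda_0=\sigma^2I$, and let $\Lambda_t=\Lambda$ for $t\ge1$. Under $L_r$, the law of $Y_0$ does not depend on $r$. The vectors

$$
Z_j=T^{-1/2}\sum_{t=1}^T\phi_j(\tau_t)(Y_t-\mu),\qquad j=1,\dots,T,
$$

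determine $Y_1,\dots,Y_T$. They are centred Gaussian, and independent of each other and of $Y_0$. Their covariance is $\Lambda+qu_ru_r^\top$ for $j\le k$ and $\Lambda$ for $j>k$, where $q=B^2n\delta^2/k$.

Take $r=c_5\min\{1,\Delta\}$, with a small $c_5\le r_0$ that does not depend on $M$ or $\delta_0$.

If $\delta\ge\lambda_0T^{-s}$, then $k\ge c\delta^{-1/s}$. With $\Lambda=\sigma^2I$,

$$
\mathrm{KL}(L_r,L_0)=\frac{kq^2\{1-(u_r^\top u_0)^2\}}{2\sigma^2(\sigma^2+q)}\le Cn^2\delta^{4+1/s}r^2\le Cc_5^2 .
$$

If $\delta<\lambda_0T^{-s}$, then $k=T$ and $q=B^2/\Delta$. Use $\Lambda=\sigma^2I$ at level $0$, and at level $r$ use

$$
\Lambda=\sigma^2I+q(u_0u_0^\top-u_ru_r^\top).
$$

The perturbation has operator norm at most $Cqr\le Cc_5\le\sigma^2/2$, so this choice is admissible. It gives $L_r=L_0$. This is the mechanism behind the non-identification of the Gaussian errors-in-variables model (Reiersøl 1950).

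In both cases $\mathrm{TV}(P_r,P_0)\le1/2$. By (A.9), taking $M$ large and $\delta_0$ small ensures $\|f\|_T\le r/4$ on $\mathcal G$ under both priors. The two supports are then at distance at least $r/2$. Under some model in these supports, the loss is therefore at least $r/4$ with probability at least $1/4$. ∎

**Proof of Corollary 3.1.** From (7), one checks that

$$
n^{-1/2}\le\delta_*\le N^{-1/2},\qquad\sqrt n\,\delta_*^2\le1. \tag{A.11}
$$

Moreover, $\delta_*=\max\{T^{-s},n^{-2s/(4s+1)}\}$ when $N<T^{2s}$.

Let $\delta\ge M\delta_*$ with $M\ge\lambda_1$. If $N<T^{2s}$, the first branch of $\Delta_{\lambda_1}$ applies and is at most $M^{-2}$. If $N\ge T^{2s}$, then $\Delta_{\lambda_1}(\delta)\le(N\delta^2)^{-1}\le M^{-2}$. Hence $\psi_{\lambda_1}(\delta)\le\varphi+M^{-1}+M^{-2}$, and Theorem 3.2 applies.

Let $\delta\le\lambda_0\delta_*/2$. On the second branch, $\Delta_{\lambda_0}(\delta)\ge1$ by (A.11). On the first branch $\delta_*>T^{-s}$, so $\delta_*=n^{-2s/(4s+1)}$ and again $\Delta_{\lambda_0}(\delta)\ge1$. Theorem 3.3 applies. ∎

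**Proof of Theorem 3.4.** We work with the untransformed model. Let $\Omega$ be the inverse of the degree matrix. Then $W\Omega$ is symmetric, so $\Omega R(r)^\top=R(r)\Omega$. Draw $\alpha,\alpha',\alpha''$ independently from $\mathcal N(0,\Omega)$, and set

$$
Y_0=R(\rho_0)\alpha+R(\rho_1)\alpha',\qquad Y_1=R(\rho_1)\alpha+R(\rho_0)\alpha'' .
$$

Given $\alpha$, this is Model (2) with $\xi_t=0$, and Assumption 2 holds for large $K$. Unconditionally, $(Y_0,Y_1)$ is centred Gaussian with

$$
\operatorname{Var}Y_0=\operatorname{Var}Y_1=\{R(\rho_0)^2+R(\rho_1)^2\}\Omega,\qquad\operatorname{Cov}(Y_0,Y_1)=R(\rho_0)R(\rho_1)\Omega .
$$

This law is unchanged when $\rho_0$ and $\rho_1$ are interchanged. By Lemma 4, conditioning $\alpha$ on Assumption 3 changes it by $o(1)$ in total variation. The two hypotheses thus admit mixtures at total variation distance $o(1)$. ∎

**Proof of Theorem 4.1.** (i) For large $N$, the definitions give $\nu_{h_*}\le\delta_*^2$ and $h_*^s\le C\delta_*$. By Lemmas 1 and 3, (A.3) and (A.11), with probability at least $1-\eta$ the event $\mathcal E$ occurs and

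$$
\big|\hat\gamma_{h_*}-\|d\|_T^2\big|\le C_\eta(v\delta_*+\delta_*^2).
$$

Under $H_0$ we have $v=0$ and $d=0$, so we may take $M_\eta=C_\eta$. Under $H_1$ we have $\|d\|_T^2\ge cv^2$, and the statistic exceeds $M_\eta\delta_*^2$ once $v/\delta_*$ is large enough.

(ii) Use $P_0$ and $L_0$ from part (c) of the proof of Theorem 3.3, with $\Lambda=\sigma^2I$. For small $c$, (A.10) and (A.11) give $\mathrm{TV}(P_0,L_0)\le0.15$.

If $\delta<\lambda_0T^{-s}$, then $k=T$ and $q=B^2N\delta^2\le\sigma^2$. So $L_0$ is itself a null law, with $\rho\equiv0$, $\alpha=\mu$ and covariance $\sigma^2I+qu_0u_0^\top$ for $t\ge1$.

Otherwise, taking $c<\lambda_0$ forces $\delta_*=n^{-2s/(4s+1)}$. The divergence of $L_0$ from the null law with $\rho\equiv0$, $\alpha=\mu$ and covariance $\sigma^2I$ is

$$
\frac k2\Big\{\frac q{\sigma^2}-\log\Big(1+\frac q{\sigma^2}\Big)\Big\}\le Ckq^2\le Cn^2\delta^{4+1/s}\le Cc^4 .
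$$

In both cases a mixture of alternatives lies within total variation distance $1/2$ of a null law. ∎
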